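# Reconstruction of a nonparametric directed acyclic graph from two unknown interventions, with a classification of the reversible edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interventions with unknown targets are widely used to orient the edges of a directed acyclic graph (DAG). Existing guarantees rely on restrictions such as a variance constraint, a valid instrument for every variable, or faithfulness. This article keeps just one feature of the additive intervention model: each variable responds to the interventions through a single unknown index. For linear indices, we show that two continuous intervention variables identify a DAG of any size, even if both act on every node. The result covers nonparametric binary networks, the standard non-Gaussian generalized linear models, and additive models with nearly any non-Gaussian error. When the indices can be varied independently, we determine exactly what is identifiable. Equivalent models are connected by edge reversals, and an edge is reversible only if its endpoints form an exponential family with quadratic marginal variance functions. For linear indices, the Gaussian family is the sole exception. Finally, two interventions allow discrete networks of bounded degree on $p$ nodes to be reconstructed in polynomial time from $O(\log p)$ observations. None of these results assumes faithfulness.

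**MSC2020 subject classifications:** Primary 62H22; secondary 62D20, 62E10.

**Keywords and phrases:** Causal discovery, identifiability, quadratic variance function, single-index model, unknown intervention.

## 1. Introduction

A directed acyclic graph (DAG) records which variables of a system act directly on which others. Observational data usually leave some directions undetermined, so investigators perturb the system, often with agents whose targets they do not know. Peng, Shen and Pan [16] described such data by

$$
Y=AY+BX+\epsilon,\qquad \epsilon\sim N(0,D),\tag{1}
$$

where $Y$ contains $p$ primary variables, $X$ contains $W$ intervention variables, $D$ is diagonal, and $B$ is unknown. They identified $A$ under the variance constraint $BB^\top+D=\theta I$, and noted that the precise effect of intervention on reconstruction was not understood. We ask what unknown interventions identify by themselves, with no restriction on variances and no sparsity of targets.

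Later work replaced the variance constraint by conditions on the targets. Li, Shen and Pan [11] require a local faithfulness condition and, for each node, an intervention that acts on that node alone. This forces $W\ge p$. The extensions to hidden confounding [3] and to generalized linear models [21] retain the instrument requirement. Nonparametric methods for unknown targets [8, 13, 18] assume faithfulness and rely on conditional distributions that an intervention leaves unchanged. If every intervention reaches every node, they recover only the observational equivalence class. Montagna [12] obtains identification from two auxiliary environments, for invertible continuous models with rescaled Gaussian noise and a faithful Jacobian. Without interventions, identification is possible under restrictions on functional forms, distributions or entropies [5, 15, 17].

A related idea is to orient edges so that the conditional distributions have separately varying parameters [7, 22]. Zhang, Zhang and Schölkopf [22] give a Gaussian example in which this principle fails and a non-Gaussian one in which it succeeds. We know of no classification of its failures for nonparametric mechanisms, although Geiger and Heckerman [6] characterize the corresponding priors within the Gaussian model.

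In this article, each conditional distribution is an unknown function of the parents and of one unknown index of $X$. We obtain three results.

1. **Two interventions suffice** (Theorem 1). With linear indices, $W=2$ identifies the DAG unless an edge has an explicit degenerate form. Valid instruments, sparsity and faithfulness are not needed.
2. **The exceptions can be classified** (Theorem 2). When the indices vary independently, we give a necessary and sufficient condition for identifiability and describe all equivalent models. For linear indices, the only obstruction is a conditional copy of model (1).
3. **Reconstruction is uniformly consistent** (Theorems 3 and 4). For discrete networks of bounded degree, conditions on individual mechanisms and on neighboring indices imply a separation that does not depend on $p$. A polynomial-time algorithm then needs $O(\log p)$ observations.

The proof of Theorem 1 uses the differencing argument behind the Darmois–Skitovich theorem [9]. Theorem 2 is patterned on Chickering's characterization of Markov equivalence by edge reversals [4]. Its exceptional families are the diagonal exponential families of Bar-Lev et al. [1]; see also [2]. Those works start from an exponential family, whereas here that structure is a conclusion.

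Section 2 presents the model and the identifiability theorems. Section 3 gives the algorithm, and Section 4 its guarantees. Section 5 works through examples, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Method

### 2.1. Single-index intervention models

Let $Y_j$ take values in a standard Borel space $\mathcal Y_j$, equipped with a $\sigma$-finite measure $\mu_j$ that is not concentrated at a point. The variables may be discrete, continuous or mixed. Let $X$ have full support in an open convex set $\mathcal X\subset\mathbb R^W$. For a DAG $G$ with parent sets $\mathrm{pa}_j$ and child sets $\mathrm{ch}_j$, consider the conditional density

$$
p(y\mid x)=\prod_{j=1}^p q_j\big(y_j\mid y_{\mathrm{pa}_j},u_j(x)\big).\tag{2}
$$

The *index* $u_j:\mathcal X\to\mathbb R$ is smooth. The *mechanism* $q_j(y_j\mid y_{\mathrm{pa}_j},t)$ is a positive density, measurable in $y$ and continuous in $t$ on an open interval $I_j\supset u_j(\mathcal X)$. A node belongs to $\mathrm{pa}_j$ only if the $j$th factor depends on it. The graph, the indices and the mechanisms are all unknown.

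We call the model *linear* if $u_j(x)=b_j^\top x$ for all $j$. This places no restriction on the dependence of $q_j$ on the parents or on $t$. Model (1) is linear, with $b_j^\top$ the $j$th row of $B$.

An ordering of the nodes is *admissible* on an open set $\mathcal U\subset\mathcal X$ if it is a topological order for some representation (2) of $p(y\mid x)$ on $\mathcal U$. It is *linearly admissible* if that representation can be chosen linear. If such an ordering is also topological for $G$, then the two representations have the same factors, namely the conditional densities given the predecessors. Accordingly, $G$ is *identifiable* if every admissible ordering is topological for $G$. Identifiability *among linear models* is defined likewise. The assumptions below concern only the true model, so competing representations need not satisfy them.

Write $g_j=\log q_j$. For a function $f$ of $y$, let $\Delta_kf$ be $f(y)$ minus the value obtained on replacing $y_k$ by a second argument $y_k'$. Identities in these arguments hold almost everywhere, and open sets are always nonempty.

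### 2.2. Identification by two interventions

**Definition 1** (Polynomial edge). In a linear model, an edge $k\to c$ is *polynomial* if

$$
\Delta_kg_c(y,t)=r(y,y_k')+Q(y,y_k',t),\qquad t\in b_c^\top\mathcal X,\tag{3}
$$

where $Q$ is a polynomial in $t$ that does not depend on $y_c$.

This property involves only the mechanism $q_c$. Every edge of (1) has it.

**Theorem 1** (Identifiability). *Suppose that a linear model satisfies the following conditions.*

1. *Every factor in (2) depends on $x$.*
2. *For each $k$, no two of the vectors $b_j$, $j\in\{k\}\cup\mathrm{ch}_k$, are parallel.*
3. *No edge is polynomial.*

*Then $G$ is identifiable among linear models. So are all factors in (2), and each $b_j$ up to scale.*

The second condition holds for almost every $B$ as soon as $W=2$, whatever the size and density of $G$. One intervention is not enough. If $W=1$, every conditional distribution is a function of the single index $x$, so all $p!$ orderings of a finite-valued network are linearly admissible.

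The next result verifies the third condition for common models.

**Proposition 1.** *Let $b_c\neq0$. An edge $k\to c$ is not polynomial in any of the following cases.*

*(a) $\mathcal X=\mathbb R^W$, the set $\mathcal Y_c$ is finite, and for each parent configuration the functions $t\mapsto q_c(a\mid y_{\mathrm{pa}_c},t)$, $a\in\mathcal Y_c$, are linearly independent.*

*(b) $Y_c=f(Y_{\mathrm{pa}_c})+t+\epsilon_c$, where $\epsilon_c$ has a positive continuous density on $\mathbb R$ whose logarithm is not the sum of a quadratic and a periodic function.*

*(c) $Y_c$ is Poisson, binomial, negative binomial or gamma, with natural parameter $f(Y_{\mathrm{pa}_c})+t$.*

*If $\Delta_kf$ is not almost everywhere countably valued, then (b) extends to every non-Gaussian positive continuous density, and (c) to every non-Gaussian natural exponential family.*

For a binary variable, the independence condition in (a) says only that the success probability is not constant in $t$.

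### 2.3. The reversible edges

We now allow nonlinear indices and seek an exact answer.

**Assumption A** (Independent indices). The Jacobian of $x\mapsto(u_1(x),\dots,u_p(x))$ has rank $p$.

**Assumption B** (Completeness). Each $q_j$ is real analytic in $t$. For almost every $y_{\mathrm{pa}_j}$ and every open interval $I\subset I_j$, the family $\{q_j(\cdot\mid y_{\mathrm{pa}_j},t):t\in I\}$ is complete. That is, a function with mean zero under all its members vanishes almost everywhere.

In model (1), Assumption A follows from the variance constraint when $\theta$ exceeds every error variance. It also follows from the instrument condition of [11]. Assumption B is a nonparametric relevance condition, and natural exponential families satisfy it.

**Definition 2** (Morris and Gaussian edges). Let $k\to c$ be the only directed path from $k$ to $c$. Let $z$ collect the values of the parents of $k$ and $c$, other than $k$ itself. The edge is a *Morris edge* on $\mathcal U$ if, for $(t_k,t_c)=(u_k(x),u_c(x))$ and $x\in\mathcal U$,

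$$
q_k\,q_c=h(y_k,y_c,z)\exp\{\alpha T(y_k,z)+\beta S(y_c,z)-\Psi(z,\alpha,\beta)\}.\tag{4}
$$

Here $(t_k,t_c)\mapsto(\alpha,\beta)$ is a smooth change of coordinates not involving $y$, and the moments given $z$ must satisfy two conditions:

* **(M1)** $\operatorname{Var}T$ is a polynomial of degree at most two in $ET$, and $\operatorname{Var}S$ is such a polynomial in $ES$. The coefficients depend only on $z$.
* **(M2)** The slopes $\operatorname{Cov}(T,S)/\operatorname{Var}T$ and $\operatorname{Cov}(T,S)/\operatorname{Var}S$ are nonzero and do not depend on $z$.

The edge is *Gaussian* if, in addition, $(\alpha,\beta)$ is affine in $(t_k,t_c)$ and $(T,S)$ is bivariate normal given $z$.

The name refers to Morris's theorem [14]. Up to affine transformations, the natural exponential families with quadratic variance function are the normal, Poisson, gamma, binomial, negative binomial and generalized hyperbolic secant families.

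To *reverse* the edge is to replace $q_kq_c$ by $p(y_c\mid z,x)\,p(y_k\mid y_c,z,x)$, leaving the other factors unchanged. This may change the other parents of $k$ and $c$.

**Theorem 2** (Characterization of equivalent models). *Suppose that Assumptions A and B hold.*

*(a) An ordering is admissible on some open set if and only if it is topological for a model obtained, on some open set, by at most $p(p-1)/2$ successive reversals of Morris edges.*

*(b) The graph $G$ is identifiable on every open subset of $\mathcal X$ if and only if no edge is a Morris edge on any open set.*

*(c) For a linear model, (a) holds with "linearly admissible" and "Gaussian" in place of "admissible" and "Morris". Moreover, $G$ is identifiable among linear models on $\mathcal X$ if and only if it has no Gaussian edge.*

The parent in a Morris edge has, after a transformation, a mechanism from one of Morris's six families. Thus $G$ is identifiable whenever no node with a child has such a mechanism on any interval. With linear indices, only the normal family remains. Theorem 2 therefore explains the need for a variance constraint in [16]: model (1) is essentially the one case in which independent linear interventions do not settle the directions.

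## 3. Computation

Consider a linear model with $\mathcal Y_j=\{1,\dots,m\}$, unit vectors $b_j$, and in-degrees and out-degrees at most $d$. We observe $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$.

The proof of Theorem 1 shows that a node is childless exactly when its conditional distribution given all other nodes has a single linear index. We test this property and remove such nodes one at a time. Removal from the bottom of the graph is also used in [11], where childless nodes are recognized through valid instruments.

Fix $\kappa>0$. Let $\mathcal Q$ be the set of mechanisms with at most $d$ parents such that

$$
\log q(a\mid y,0)\ge-\kappa,\qquad |\log q(a\mid y,t)-\log q(a\mid y,t')|\le\kappa|t-t'|.\tag{5}
$$

For a set of nodes $V$ containing $k$, define two classes of conditional distributions for $Y_k$, using $q\in\mathcal Q$ and unit vectors $b$:

* $\mathcal F_1(k,J)$ consists of the functions $q(y_k\mid y_J,b^\top x)$.
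* $\mathcal F_2(k,V)$ consists of products of at most $d+1$ factors $q(y_j\mid y_J,b^\top x)$, normalized over $y_k$. Each factor has its own $(q,j,J,b)$, with $\{j\}\cup J\subset V$.

Finite subclasses $\mathcal F_1^\varepsilon$ and $\mathcal F_2^\varepsilon$ are obtained by two restrictions. First, $b$ lies in an $\varepsilon$-net of the sphere of size $O(1/\varepsilon)^W$. Second, $q$ lies in a finite subset of $\mathcal Q$ that approximates every $\log q$ within $\varepsilon$ on $|t|\le1/\varepsilon$. Such a subset exists by the Arzelà–Ascoli theorem. The fit of $f$ is measured by

$$
\hat R_k(f)=\frac1n\sum_{i=1}^n\sum_{a=1}^m\big\{I(Y_k^{(i)}=a)-f(a\mid Y^{(i)}_{-k},X^{(i)})\big\}^2 .
$$

**Algorithm 1:** Single-index peeling

**Step 1.** Choose $\tau,\varepsilon>0$ and set $V=\{1,\dots,p\}$.

**Step 2.** For each $k\in V$ and $J\subset V\setminus\{k\}$ with $|J|\le d$, compute

$$
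\hat D(k,J)=\min_{f\in\mathcal F_1^\varepsilon(k,J)}\hat R_k(f)-\min_{f\in\mathcal F_2^\varepsilon(k,V)}\hat R_k(f).
$$

**Step 3.** Among the pairs with $\hat D(k,J)\le\tau$, take one with the smallest $|J|$. Set $\widehat{\mathrm{pa}}_k=J$ and remove $k$ from $V$. If there is no such pair, report failure.

**Step 4.** Repeat Steps 2 and 3 until $V$ is empty, and return the resulting graph $\hat G$.

The algorithm uses at most $n\,p^{(d+1)^2+2}e^{CW}$ operations, where $C$ depends on $(d,m,\kappa,\varepsilon)$. For fixed values of these constants, this is polynomial in $p$ when $W=O(\log p)$, and in particular when $W=2$.

## 4. Theory

Call $V$ *ancestral* if it contains the parents of all its members. For $k\in V$, let $\pi_{k,V}$ be the conditional probability vector of $Y_k$ given $(Y_{V\setminus\{k\}},X)$. A pair $(k,J)$ as in Step 2 is *correct* if $k$ has no child in $V$ and $J\supset\mathrm{pa}_k$. Borrowing the term from [16], define the degree of reconstructability by

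$$
C_{\min}=\inf\big\{E\|f-\pi_{k,V}\|^2:\ V\text{ ancestral},\ (k,J)\text{ incorrect},\ f\in\mathcal F_1(k,J)\big\}.
$$

**Assumption C** (Local regularity). The model is as in Section 3, and every $q_j$ satisfies (5). For a constant $\gamma>0$:

* **(C1)** For all $j$, $y$ and $\varphi\in\mathbb R^m$, we have $\max_{|t|\le1}|\sum_a\varphi_a\,q_j(a\mid y_{\mathrm{pa}_j},t)|\ge\gamma\|\varphi\|_\infty$.
* **(C2)** For every edge $k\to c$, we have $\max_{y,y_k',|t|\le1}|\Delta_kq_c|\ge\gamma$.
* **(C3)** For all $k$ and distinct $i,j\in\{k\}\cup\mathrm{ch}_k$, we have $|b_i^\top b_j|\le1-\gamma$.

These conditions say that each node responds to the interventions, each edge is visible in its own mechanism, and neighboring indices differ. Unlike strong faithfulness [10, 20], they do not restrict cancellation between paths. The pairs in (C3) form a graph of degree at most $d^2+d$. By coloring that graph, (C3) can be met with $W=2$ and a value of $\gamma$ that depends only on $d$.

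**Theorem 3** (Degree of reconstructability). *There are $\delta>0$ and an integer $N$, depending only on $(d,m,\kappa,\gamma)$, such that Assumption C implies $C_{\min}\ge\delta$ under either of the following designs:*

*(i) $X$ is standard normal in $\mathbb R^W$, with $W\ge2$;*

*(ii) $W=2$ and $X$ is uniform on $\Gamma_N=\{x\in N^{-1}\mathbb Z^2:\|x\|\le N\}$.*

By (ii), a finite number of experimental settings suffices, and that number does not grow with $p$.

**Theorem 4** (Error bound). *Under the conditions of Theorem 3, let $0<\tau\le\delta/2$. There are $\varepsilon,C>0$, depending only on $(d,m,\kappa,\gamma,\tau)$, such that Algorithm 1 satisfies*

$$
P(\hat G\ne G)\le\exp\{-n\tau^2/32+C(W+\log p)\}.
$$

*Conversely, let $m=2$, $d\ge1$, $\kappa\ge2$, $\gamma\le0.1$ and $p\ge3$. Then every estimator has error probability at least $1-(n+\log2)/\log(p-1)$ for some model satisfying Assumption C.*

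The order $\log p$ is therefore optimal when $W=O(\log p)$. For comparison, the consistency theorem of [16] assumes that its degree of reconstructability is at least a multiple of $\max(\log p,|E|)/n$, where $|E|$ is the number of edges. Here the separation is proved, and $|E|$ does not enter.

## 5. Examples

**Example 1** (No valid instrument). Let $G$ be any DAG on binary variables, let $\mathcal X=\mathbb R^2$, and let

$$
P(Y_j=1\mid y_{\mathrm{pa}_j},x)=F_j(y_{\mathrm{pa}_j},\,x_1+jx_2),
$$

where each $F_j(y_{\mathrm{pa}_j},\cdot):\mathbb R\to(0,1)$ is continuous, nonconstant and unknown. Both interventions act on every node. If $G$ is complete, all $p!$ orientations impose the same conditional independence relations on $(X,Y)$. Nevertheless, Theorem 1 and Proposition 1(a) identify $G$ among linear models.

**Example 2** (The Gaussian model). Consider (1) with $\operatorname{rank}B=p$ and error variances $\sigma_j^2$. Any edge $k\to c$ that is the only directed path between its endpoints is Gaussian, with

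$$
T=y_k/\sigma_k^2,\qquad S=y_c/\sigma_c^2,\qquad \alpha=t_k-A_{ck}\sigma_k^2t_c/\sigma_c^2,\qquad\beta=t_c .
$$

Every DAG with an edge has an edge of this kind, so no such DAG is identifiable without a further restriction.

**Example 3** (A logistic pair). Let $Y_1$ and $Y_2$ have conditional logits $x_1$ and $aY_1+x_2$, with $a\neq0$. Then (4) holds with $T=y_1$, $S=y_2$, $\beta=x_2$ and

$$
\alpha=x_1-\log\frac{1+e^{a+x_2}}{1+e^{x_2}} .
$$

This is a Morris edge but not a Gaussian edge. It can be reversed only by using a nonlinear index.

**Example 4** (A gamma–Poisson pair). On $\mathcal X=(0,\infty)^2$, let $Y_1$ be gamma with shape $\nu$ and rate $x_1$. Given $Y_1$, let $Y_2$ be Poisson with mean $x_2Y_1$. In the reverse order, $Y_2$ is negative binomial with index $x_2/x_1$, and $Y_1$ given $Y_2$ is gamma with shape $\nu+Y_2$ and rate $x_1+x_2$. The edge is both Morris and polynomial, yet Theorem 2(c) identifies it among linear models. Hence the third condition of Theorem 1 is not necessary.

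## 6. Discussion

Unknown interventions carry directional information even when they leave no mechanism unchanged. In a causal order, each conditional distribution responds through one index, whereas a wrong order mixes the responses of several nodes. Theorem 1 shows that two interventions expose this mixing. Theorem 2 lists the cases in which even independent interventions cannot.

The results have limits. They exclude hidden confounders, which [3, 21] allow, and they require every node to respond to the interventions. The condition for identifiability is exact under Assumptions A and B, but only sufficient when $W<p$. The constants $\delta$ and $N$ come from a compactness argument and are not explicit. Algorithm 1 establishes polynomial complexity and has not been studied numerically.

## Appendix A: Technical details

All functions below are continuous in $x$ or $t$. By passing to a countable dense set, the null set in an identity can therefore be chosen independently of $x$ and $t$. We use two classical facts. An exponential family is analytic in its natural parameter, and its sufficient statistic is complete on every open parameter interval. A distribution whose cumulant generating function is a polynomial near zero is normal (Marcinkiewicz's theorem [9]).

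### A.1. Proofs for two interventions

**Lemma 1.** *Let $v_1,\dots,v_r$, $r\ge2$, be pairwise linearly independent, and suppose that $\sum_ih_i(v_i^\top x)=0$ on $\mathcal X$. If $h_1$ is continuous, it is a polynomial of degree at most $r-2$ on $v_1^\top\mathcal X$.*

*Proof.* For $i\ge2$, choose $w_i$ with $v_i^\top w_i=0$ and $v_1^\top w_i=1$. A small difference in direction $w_i$ removes $h_i$. Taking all these differences shows that the small differences of $h_1$ of order $r-1$ vanish near every point. By mollification, $h_1$ is locally a polynomial of degree at most $r-2$. It is therefore one on the whole interval. □

**Lemma 2.** *In a linear model, let $\mathcal C$ consist of $k$ and at least one of its children. Suppose that $q_k$ depends on $t\in b_k^\top\mathcal X$, that the $b_j$, $j\in\mathcal C$, are pairwise linearly independent, and that no edge from $k$ into $\mathcal C$ is polynomial. Then there are no $F$ and $b$ such that*

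$$
\sum_{j\in\mathcal C}\Delta_kg_j(y,b_j^\top x)=F(y,y_k',b^\top x),\qquad x\in\mathcal X.\tag{6}
$$

*Proof.* Suppose (6) holds. We may take $b\ne0$. At most one $b_j$ is parallel to $b$, and we absorb that term into $F$. Then (6) holds with a nonempty set $\mathcal C'$ in place of $\mathcal C$, and no remaining $b_j$ is parallel to $b$.

If $\mathcal C'=\{k\}$, Lemma 1 with $r=2$ shows that $\Delta_kg_k$ is free of $t$. Since $q_k$ integrates to one, $q_k$ is free of $t$, a contradiction.

Otherwise, let $c$ be the last member of $\mathcal C'$ in a topological order, so that $c$ is a child of $k$. By Lemma 1, $\Delta_kg_c$ is a polynomial in $t$. No other term on the left involves $y_c$, so

$$
\Delta_c\Delta_kg_c(y,b_c^\top x)=\Delta_cF(y,y_k',b^\top x).
$$

By Lemma 1 with $r=2$, the left side is free of $x$. Hence the polynomial $\Delta_kg_c(y,t)-\Delta_kg_c(y,t_0)$ is free of $y_c$. This is (3), a contradiction. □

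*Proof of Theorem 1.* Let $k$ be last in a linearly admissible ordering. In the competing representation, only the last factor involves $y_k$. Computing $\Delta_k\log p(y\mid x)$ in both representations gives (6) with $\mathcal C=\{k\}\cup\mathrm{ch}_k$. By Lemma 2, $k$ has no child in $G$.

Integrating out $y_k$ removes one factor from each representation and preserves the hypotheses. By induction, the ordering is topological for $G$, so the factors agree. Each factor depends on $x$, so by Lemma 1 it cannot be written in terms of two nonparallel linear indices. □

*Proof of Proposition 1.* Suppose that (3) holds.

(a) Fix the parents and $y_k'$. Multiplying the likelihood ratio $e^{r+Q}$ by its denominator and summing over $y_c$ gives

$$
e^{-Q(t)}=\sum_ae^{r(a)}q_c(a\mid y_k',y_{\mathrm{pa}_c\setminus k},t).
$$

The right side lies between $\min_ae^{r(a)}$ and $\max_ae^{r(a)}$. So $Q$ is a bounded polynomial on $\mathbb R$, and is constant. Linear independence then gives $e^{r(a)+Q}=1$ for every $a$. Thus $q_c$ does not depend on $y_k$, a contradiction.

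(b) Let $\ell$ be the log density of $\epsilon_c$, and fix a typical configuration with $a=\Delta_kf\ne0$. The function $\Delta_kg_c$ depends on $(y_c,t)$ only through $y_c-t$. Its increments in $t$ are free of $y_c$, so by continuity $w\mapsto\ell(w+a)-\ell(w)$ is affine. Subtracting a quadratic with the same difference leaves an $a$-periodic function, contrary to the hypothesis.

The values $a$ for which this difference is affine form a closed subgroup of $\mathbb R$. If it is uncountable, it is all of $\mathbb R$. Then all third differences of $\ell$ vanish, and $\epsilon_c$ is Gaussian.

(c) Let $\psi$ be the cumulant function. By (3), $\psi(\eta+a)-\psi(\eta)$ is a polynomial on an interval. By analyticity, there is $r\ge1$ such that $\psi^{(r)}(\eta+a)=\psi^{(r)}(\eta)$ wherever both sides are defined. For the four listed families, $\psi^{(r)}(\eta)\to0$ as $\eta\to-\infty$. This forces $\psi^{(r)}\equiv0$, which is false.

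For a general family with uncountably many values of $a$, uncountably many of them share the same $r$ and the same rational $\eta$. The analytic function $\psi^{(r)}$ is then constant, and Marcinkiewicz's theorem shows that the family is normal. □

### A.2. Proofs for the classification

The first lemma shows that Morris edges can be reversed.

**Lemma 3.** *Under Assumptions A and B, let $k\to c$ be a Morris edge on $\mathcal U$. On an open subset of $\mathcal U$, its reversal is a model (2) that satisfies Assumptions A and B, contains $c\to k$, and gives $k$ fewer descendants. If the model is linear and the edge is Gaussian, the reversal is linear and valid on all of $\mathcal X$.*

*Proof.* Restrict $(\alpha,\beta)$ to a rectangle around a point $(\alpha_0,\beta_0)$, and fix $z$.

Varying $t_k$ alone in (4) shows that the likelihood ratios of the family $q_k$ are functions of $T$. So $T$ is sufficient for that family on an interval. For any event $E$ in $\mathcal Y_k$, the function $1_E-P(E\mid T)$ has mean zero throughout the family, and it vanishes by completeness. Thus $T$ generates the $\sigma$-field of $Y_k$ up to null sets. In the same way, $S$ generates that of $Y_c$.

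The conditional density of $Y_k$ given $(y_c,z)$ is proportional to $he^{\alpha T}$. It is therefore a positive, analytic and complete family with index $\alpha$.

For the other factor, put $\zeta=ES=\partial_\beta\Psi$. By (M1), $\partial_\beta\zeta=V_2(\zeta)>0$ for a polynomial $V_2$. Let $\Phi$ be an antiderivative of $1/V_2$ on the range of $\zeta$. Then

$$
\Phi(\zeta(\alpha,\beta))=\beta+L(\alpha)+\text{const},\qquad L(\alpha_0)=0,
$$

where $L'=\operatorname{Cov}(T,S)/\operatorname{Var}S$. By (M2), $L$ does not depend on $z$. Near $(\alpha_0,\beta_0)$ we obtain $\zeta(\alpha,\beta)=\zeta(\alpha_0,\beta+L(\alpha))$.

Integration in $\beta$ shows that $S$ has the same cumulant generating function near zero at these two parameter values. Hence $Y_c$ has the same law at both. At $\alpha=\alpha_0$, these laws form an exponential family in $S$. So $p(y_c\mid z,x)$ is a positive, analytic and complete family with index $\beta+L(\alpha)$.

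The map $(\alpha,\beta)\mapsto(\alpha,\beta+L(\alpha))$ is nonsingular, so Assumption A is preserved. The edge $c\to k$ is present because $\operatorname{Cov}(T,S)\ne0$. All nodes in $z$ are nondescendants of $k$. A topological order of the new graph is given by the old nondescendants of $k$, then $c$, then $k$, then the remaining nodes. So the new graph is acyclic, and $k$ loses the descendant $c$ and gains none.

For a Gaussian edge, $\Psi$ is quadratic and $L$ is affine. The family (4) is defined for all $(\alpha,\beta)\in\mathbb R^2$, and by analyticity it equals $q_kq_c$ on $I_k\times I_c$. The argument above then needs no restriction of the domain. Both new indices are affine in $x$, and their constant terms can be absorbed into the mechanisms. □

The main step is a converse. A wrong admissible ordering may differ from the true ones in many places, but it forces a specific edge to be reversible.

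**Lemma 4.** *Under Assumptions A and B, let $k$ be last in an ordering that is admissible on $\mathcal U$. Suppose that $k$ has a child, and let $c$ be its first child in a topological order of $G$. Then $k\to c$ is a Morris edge on an open subset of $\mathcal U$. If both representations are linear, the edge is Gaussian.*

*Proof.* The edge is the only directed path from $k$ to $c$, so $q_kq_c$ is the conditional density of $(Y_k,Y_c)$ given $z$.

By Assumption A, the map $x\mapsto t=(u_1(x),\dots,u_p(x))$ has a smooth local right inverse, which can be taken affine in the linear case. We may thus let $t$ range over an open box and regard the competing indices $\tilde u_i$ as smooth functions of $t$. We shrink the box finitely many times. Write $s_j=\partial_tg_j$.

We use one observation twice. Suppose that $f_1(\cdot,a)$ and $f_2(\cdot,b)$ are non-null and proportional for every $(a,b)$ in a rectangle. Then they are all multiples of one fixed function. Evaluation at a typical point where that function is nonzero shows that the multipliers are as smooth as $f_1$ and $f_2$.

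*Step 1: nondegeneracy.* We may assume that $\Delta_ks_k$, $\Delta_cs_c$ and $\Delta_ks_c$ are non-null at every $t$. The set of $t$ at which one of them is null is closed, so it suffices to show that it contains no interval.

If $\Delta_js_j$ vanished on an interval, $q_j$ would be free of $t$ there, which contradicts completeness. If $\Delta_ks_c$ vanished on an interval, the likelihood ratio $e^{\Delta_kg_c}$ would be free of $t$ there. This ratio has mean one under its denominator, so it would equal one by completeness. By analyticity, $q_c$ would not depend on $y_k$ at all.

*Step 2: the parent is an exponential family.* As $k$ is last in the competing order,

$$
\sum_{j\in\{k\}\cup\mathrm{ch}_k}\Delta_kg_j(y,t_j)=F(y,y_k',\tilde u_k(t)).
$$

By Step 1, $\tilde u_k$ is not constant, so we may assume that its gradient is nonzero. Then $F$ is smooth in its last argument, and

$$
\Delta_ks_j(\cdot,t_j)=\partial_j\tilde u_k(t)\,F'(\cdot,\tilde u_k(t)),\qquad j=k,c.\tag{7}
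$$

Apply the observation with $T=s_k(\cdot,t_k^0)$ for a fixed $t_k^0$. It gives $\Delta_ks_k=a_k(t_k)\Delta_kT$ and $\Delta_ks_c=-a_c(t_c)\Delta_kT$, with $a_k$ and $a_c$ analytic and nowhere zero. Reparametrize $t_k$ and $t_c$ so that $a_k=a_c=1$. Integration yields

$$
g_k=t_kT-\psi(z,t_k)+h_k,\qquad g_c=-t_cT+\Lambda(y_c,z,t_c)+h_c,\tag{8}
$$

where $h_k$ and $h_c$ are free of $t$. Below, primes on $\psi$, $\Lambda$ and similar functions denote derivatives in the parameter. By completeness, $\psi''=\operatorname{Var}T>0$ for almost every $z$.

Put $\alpha=t_k-t_c$. The log density of $Y_c$ given $z$ is

$$
M=\Lambda(y_c,z,t_c)-\psi(z,t_k)+H(y_c,z,\alpha),\qquad H=\log\int e^{\alpha T+h_k+h_c}\,d\mu_k.\tag{9}
$$

For almost every $(y_c,z)$, the function $H$ is finite and analytic in $\alpha$.

*Step 3: a direction that fixes the law of $Y_{-k}$.* The map $t\mapsto(\tilde u_i(t))_{i\ne k}$ has only $p-1$ components. On a smaller box it has constant rank, and the kernel of its derivative contains a smooth, nowhere zero vector field $v$. The law of $Y_{-k}$ depends on $t$ only through this map, so it is constant along the integral curves of $v$.

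We claim that $v_k\not\equiv0$. Suppose otherwise. Number the nodes topologically for $G$, and let $j$ be the first node with $v_j\not\equiv0$, so that $j\ne k$. Shrink the box so that $v_j$ is nowhere zero. Along an integral curve, $t_1,\dots,t_{j-1}$ stay fixed while $t_j$ moves. The law of $(Y_i:i\le j,\ i\ne k)$ depends only on $t_1,\dots,t_j$, so it is free of $t_j$.

If $j<k$, it follows directly that $q_j$ is free of $t_j$. If $j>k$, then for any two values $t_j$ and $t_j^*$,

$$
\int q_k(y_k\mid y_{\mathrm{pa}_k},t_k)\Big(\prod_{k<i<j}q_i\Big)\big\{q_j(y_j\mid y_{\mathrm{pa}_j},t_j)-q_j(y_j\mid y_{\mathrm{pa}_j},t_j^*)\big\}\,d\mu_k(y_k)=0 .
$$

For almost all values of the remaining variables, this integral converges absolutely and vanishes for all rational $t_k$ in the interval. By (8), it is a positive multiple of a Laplace transform, so the same holds for every $t_k$ in the interval. Completeness of $q_k$ and positivity of the $q_i$ again show that $q_j$ is free of $t_j$.

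In both cases, completeness of $q_j$ is contradicted. This proves the claim, and we may assume that $v_k$ is nowhere zero.

*Step 4: the child is an exponential family.* The function $M$ is determined by the law of $Y_{-k}$. Differentiating (9) along $v$ gives

$$
v_k(H'-\psi')+v_c(\Lambda'-H')=0 .
$$

If $v_c\equiv0$, then $H'(y_c,z,t_k-t_c)=\psi'(z,t_k)$. Varying $t_c$ shows that $H'$ is constant in $\alpha$, which contradicts $\psi''>0$. So we may also assume that $v_c$ is nowhere zero. Applying $\Delta_c$ gives

$$
(v_c-v_k)\,\Delta_cH'(\cdot,\alpha)=v_c\,\Delta_c\Lambda'(\cdot,t_c).\tag{10}
$$

The right side is non-null, since $\Delta_c\Lambda'=\Delta_cs_c$.

Restrict $(\alpha,t_c)$ to a rectangle, and apply the observation with $S=\Lambda'(\cdot,t_c^0)$. Up to terms free of the parameters,

$$
\Lambda=\beta(t_c)S-K_0(z,\beta),\qquad H=L(\alpha)S+L_0(z,\alpha),
$$

where $\beta'$ and $L'$ are nowhere zero. Write $t_c=K(\beta)$ for the inverse of $\beta(t_c)$. Then (8) has the form (4). By (9), the law of $Y_c$ given $z$ is an exponential family in $S$ with natural parameter $\beta+L(\alpha)$. Denoting its cumulant function by $\chi$, we obtain

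$$
\Psi=\psi\big(z,\alpha+K(\beta)\big)+K_0(z,\beta)=\chi\big(z,\beta+L(\alpha)\big)+L_0(z,\alpha).\tag{11}
$$

*Step 5: the variance functions are quadratic.* This calculation recovers, in our setting, a property of the diagonal families of [1]. Fix $z$. By (11),

$$
\operatorname{Var}T=\psi'',\qquad\operatorname{Var}S=\chi'',\qquad\operatorname{Cov}(T,S)=K'\psi''=L'\chi''.\tag{12}
$$

In particular $\chi''>0$, and (M2) holds with slopes $K'$ and $L'$.

Put $\xi=ET=\psi'$ and $\zeta=ES=\chi'$. Both $\psi'$ and $\chi'$ are strictly increasing, so $\operatorname{Var}T=V_1(\xi)$ and $\operatorname{Var}S=V_2(\zeta)$ for smooth functions $V_1$ and $V_2$. Differentiating the first expression in (11) with respect to $\beta$ gives $\zeta=K'\xi+K_0'$ and

$$
V_2(K'\xi+K_0')=(K')^2V_1(\xi)+K''\xi+K_0''.
$$

Hold $\beta$ fixed and differentiate twice in $\xi$. The result is $V_2''(\zeta)=V_1''(\xi)$.

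The statistics $T$ and $S$ are nonconstant functions of different variables with a positive joint density, so their covariance matrix is nonsingular. Therefore $(\xi,\zeta)$ ranges over an open set. It follows that $V_1''$ and $V_2''$ are locally constant, and hence constant on their intervals. This proves (M1).

*Step 6: the linear case.* In the original coordinates the derivatives $\partial_j\tilde u_k$ are constant. By (7), $a_k(t_k)/a_c(t_c)$ is constant, so both functions are constant. The reparametrization in Step 2 is thus affine, and $v$ can be chosen constant.

Equation (10) now reads $(v_c-v_k)L'(\alpha)=v_c\beta'(t_c)$. Hence $L$, $\beta$ and $K$ are affine. The product $K'L'$ is the squared correlation of $T$ and $S$, so it is less than one. Consequently, $\alpha+K(\beta)$ and $\beta+L(\alpha)$ are independent coordinates. The last identity in (12) then forces $\psi''$ and $\chi''$ to be constant. So $\Psi$ is quadratic and $(T,S)$ is normal. □

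*Proof of Theorem 2.* (a) Reversals preserve $p(y\mid x)$, so sufficiency follows from Lemma 3.

For necessity, use induction on $p$. Let $k$ be last in the admissible ordering. As long as $k$ has a child, Lemma 4 supplies a Morris edge out of $k$, and Lemma 3 reverses it on a smaller open set. The assumptions continue to hold, the ordering remains admissible, and $k$ loses a descendant. After at most $p-1$ reversals, $k$ has no child.

Now integrate out $y_k$ and apply the induction hypothesis. Since $k$ is childless, each reversal in the smaller model is also a reversal in the full model, and it leaves $k$ childless. The total number of reversals is at most $p(p-1)/2$.

(b) If there is no Morris edge, (a) shows that every admissible ordering is topological for $G$. If there is one, Lemma 3 produces an admissible ordering in which $c$ precedes $k$.

(c) Repeat these arguments with the last assertions of Lemmas 3 and 4. □

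### A.3. Proofs for the error bounds

*Proof of Theorem 3.* Consider a model, an ancestral set $V$, an incorrect pair $(k,J)$, and $f\in\mathcal F_1(k,J)$ with index vector $b$. Put $\mathcal C=\{k\}\cup(\mathrm{ch}_k\cap V)$. Then $\pi_{k,V}$ is the product $\prod_{j\in\mathcal C}q_j$, normalized over $y_k$.

Together, $f$ and $\pi_{k,V}$ involve a set $U$ of at most $(d+1)^2+d$ nodes. Let $e(x)=\max_{y_U}\|f-\pi_{k,V}\|^2$. To bound $P(Y_U=y_U\mid x)$ from below, apply (5) to the factors with $j\in U$ and sum out the other factors in reverse topological order. This gives

$$
E\|f-\pi_{k,V}\|^2\ \ge\ E\Big[e(X)\exp\Big\{-\kappa\sum_{j\in U}\big(1+|b_j^\top X|\big)\Big\}\Big].\tag{13}
$$

Suppose the theorem fails for design (i). Then there is a sequence of such configurations, possibly with growing $p$ and $W$, along which the left side of (13) tends to zero. The sum in the exponent has bounded mean, so $e(X)\to0$ in probability.

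The function $e$ depends on $x$ through at most $d+2$ unit vectors. By rotation invariance, and by adding coordinates if necessary, we may take $X$ to be standard normal in $\mathbb R^{d+2}$. After relabeling and passing to a subsequence, the sets $U$, $\mathcal C$ and $J$, and the parent sets of the nodes in $\mathcal C$, are fixed. Along a further subsequence the unit vectors converge. By (5) and the Arzelà–Ascoli theorem, we may also assume that the log mechanisms involved converge locally uniformly.

Conditions (5) and (C1)–(C3) pass to the limit. The limit of $e$ is continuous and vanishes almost everywhere, so in the limit $f=\pi_{k,V}$ for all $y$ and $x$.

If $|\mathcal C|\ge2$, this equality gives (6). By (C1), (C2) and Proposition 1(a), the mechanism $q_k$ depends on $t$ and no edge from $k$ into $\mathcal C$ is polynomial. In view of (C3), Lemma 2 is contradicted. If $\mathcal C=\{k\}$, then $J$ omits a parent of $k$, and the equality $f=q_k$ contradicts (C2).

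For design (ii), we claim that there is an $N$ such that $\max_{\Gamma_N}e\ge1/N$ for all configurations. Otherwise, choose a violating configuration for each $N$ and pass to a limit as above. Every point of $\mathbb R^2$ is a limit of points of $\Gamma_N$, so again $e\equiv0$ in the limit, with the same contradiction. For this $N$, inequality (13) gives a positive lower bound depending only on $(d,m,\kappa,\gamma)$. □

*Proof of Theorem 4.* Let $R_k=E\hat R_k$. For $f$ depending only on $(Y_{V\setminus\{k\}},X)$,

$$
R_k(f)-R_k(\pi_{k,V})=E\|f-\pi_{k,V}\|^2 .
$$

If $V$ is ancestral, then $\pi_{k,V}\in\mathcal F_2(k,V)$. If also $(k,J)$ is correct, then $\pi_{k,V}\in\mathcal F_1(k,J)$.

Replace each pair $(q,b)$ in a member of either class by its approximation $(\tilde q,\tilde b)$. On the event $|b^\top X|\le1/\varepsilon$, the log of that factor changes by at most $\varepsilon+\kappa|(b-\tilde b)^\top X|$. Under both designs, $E(w^\top X)^2\le C_1\|w\|^2$ for all $w$, with $C_1$ independent of $p$ and $W$. So the complementary event has probability at most $C_1\varepsilon^2$. Normalization is Lipschitz in the log factors, and the loss is bounded and Lipschitz. Hence $R_k$ changes by $O(\varepsilon)$, uniformly in $p$ and $W$. Choose $\varepsilon$ to make this change at most $\tau/4$.

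The finite classes together contain at most $e^{C(W+\log p)}$ functions, and the loss lies in $[0,2]$. By Hoeffding's inequality, after enlarging $C$, the bound $|\hat R_k-R_k|\le\tau/4$ holds on all of them except with the probability stated in the theorem. On this event, for every ancestral $V$,

$$
\hat D(k,J)\le\tfrac34\tau\ \text{ for correct pairs},\qquad \hat D(k,J)\ge\delta-\tfrac34\tau>\tau\ \text{ for incorrect pairs}.
$$

Step 3 of Algorithm 1 therefore selects a node $k$ with no child in $V$, together with $J=\mathrm{pa}_k$. The remaining set is ancestral, so induction gives $\hat G=G$.

For the lower bound, code the two states as $0$ and $1$. Let $P_0$ make the nodes independent given $X$, with logit $x_1$ for node 1 and logit $x_2$ for all others. For $c=2,\dots,p$, obtain $P_c$ by adding $Y_1$ to the logit of node $c$.

Each $P_c$ satisfies (5) with $\kappa=2$, and (C3) holds because the two index vectors are orthogonal. Each success probability changes by more than $0.38$ over $|t|\le1$, which gives (C1) with $\gamma=0.1$. The edge changes a probability by more than $0.2$, which gives (C2).

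The $p-1$ graphs are distinct, and $|\log(dP_c/dP_0)|\le1$. The mutual information between a uniformly chosen $c$ and the sample is therefore at most $n$. Fano's inequality [19] gives the stated bound. □

## References

[1] Bar-Lev, S. K., Bshouty, D., Enis, P., Letac, G., Lu, I.-L. and Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. *Journal of Theoretical Probability* **7** 883–929.

[2] Barndorff-Nielsen, O. E. and Koudou, A. E. (1995). Cuts in natural exponential families. *Theory of Probability and Its Applications* **40**.

[3] Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. *Journal of the American Statistical Association* **119**. arXiv:2309.09420.

[4] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence* 87–98.

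[5] Gao, M. and Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. In *Advances in Neural Information Processing Systems* **34**.

[6] Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *The Annals of Statistics* **30** 1412–1440.

[7] Huang, B., Zhang, K., Zhang, J., Ramsey, J., Sanchez-Romero, R., Glymour, C. and Schölkopf, B. (2020). Causal discovery from heterogeneous/nonstationary data. *Journal of Machine Learning Research* **21**.

[8] Jaber, A., Kocaoglu, M., Shanmugam, K. and Bareinboim, E. (2020). Causal discovery from soft interventions with unknown targets: characterization and learning. In *Advances in Neural Information Processing Systems* **33**.

[9] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

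[10] Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research* **8** 613–636.

[11] Li, C., Shen, X. and Pan, W. (2023). Inference for a large directed acyclic graph with unspecified interventions. *Journal of Machine Learning Research* **24**. arXiv:2110.03805.

[12] Montagna, F. (2026). On the identifiability of causal graphs with the invariance principle. In *International Conference on Learning Representations*. arXiv:2510.13583.

[13] Mooij, J. M., Magliacane, S. and Claassen, T. (2020). Joint causal inference from multiple contexts. *Journal of Machine Learning Research* **21**.

[14] Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *The Annals of Statistics* **10** 65–80.

[15] Park, G. and Raskutti, G. (2018). Learning quadratic variance function (QVF) DAG models via overdispersion scoring (ODS). *Journal of Machine Learning Research* **18**.

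[16] Peng, S., Shen, X. and Pan, W. (2020). Reconstruction of a directed acyclic graph with intervention. *Electronic Journal of Statistics* **14** 4133–4164.

[17] Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* **7** 2003–2030.

[18] Squires, C., Wang, Y. and Uhler, C. (2020). Permutation-based causal structure learning with unknown intervention targets. In *Uncertainty in Artificial Intelligence*. arXiv:1910.09007.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[20] Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics* **41** 436–463.

[21] Wang, M., Shen, X. and Pan, W. (2023). Causal discovery with generalized linear models through peeling algorithms. arXiv:2310.16698.

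[22] Zhang, K., Zhang, J. and Schölkopf, B. (2015). Distinguishing cause from effect based on exogeneity. arXiv:1504.05651.
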